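# An Elementary Proof of the Feasibility Guarantee for Trajectory Planning with Estimated Gaussian Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study trajectory planning among polyhedral obstacles, where each face has $n$ coefficients with a nondegenerate Gaussian law whose moments are estimated from more than $n$ i.i.d. samples. Lefkopoulos and Kamgarpour tightened the $K$ resulting cone constraints using a tolerance $\beta$, and showed that the tightened program yields a plan feasible for the exact moments with confidence $1-2\beta K$. We give a short, self-contained proof with their constants unchanged. It examines the sample variance in only $n+1$ fixed directions per face, and uses neither Hotelling's theorem nor a concentration inequality for the covariance matrix. It gives confidence $1-\tfrac32\beta K$ under any dependence between the faces.

## I. INTRODUCTION

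A vehicle that learns about obstacles from data faces two risks: the obstacles are random, and its model of that randomness is inexact. Chance constraints address the first. For Gaussian obstacles they become second-order cone constraints [1], which combine with the mixed-integer encoding of obstacle avoidance in [2]. The second risk calls for tightening these constraints according to the available data.

Calafiore and El Ghaoui [1] gave such a tightening for distributions of bounded support. Lefkopoulos and Kamgarpour [3] treated the Gaussian case, and their feasibility guarantee [3, Theorem 1] is our subject. Their proof rests on three lemmas. The first bounds the error of the mean through Hotelling's theorem [4] on the law of a quadratic form in the inverse sample covariance. The second bounds the error of the whole covariance matrix in Frobenius norm. The third propagates both errors through the cone constraint.

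Later work changed the tightening. The journal version [5] keeps Hotelling's theorem for the mean and uses a shorter covariance argument along a single direction. In [6], the mean is also treated along a single direction. These arguments concern different programs, and their directional bounds are derived for a direction fixed in advance, whereas the optimizer in [3] depends on the samples (see Example 1).

We prove the theorem of [3] from one lemma on scalar quantities. The sample variance along the top eigenvector of the *true* covariance suffices to handle the mean, so no random matrix is inverted and Hotelling's theorem is not needed. Upper bounds on the $n$ coordinate variances handle the cone term for all trajectories at once, so the error of the covariance matrix is never estimated. The probabilistic tools are the orthogonal invariance of Gaussian samples and Boole's inequality.

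Several ingredients are known. The orthogonal transformation of the sample is Helmert's. The coordinatewise $\chi^2$ bounds are one side of those in [3], and our inequality (9) is a rank-one counterpart of the entrywise estimate there. The final use of Cauchy–Schwarz is as in [1], [3]. Confidence balls based on the largest sample eigenvalue go back to Healy [7]. As we recall it, the comparison along the true top eigenvector underlies later improvements of Healy's procedure, such as [8], and we claim no priority for it. Our contribution is the resulting proof of the planning guarantee.

*Notation:* The standard normal distribution function is $\Psi$, the largest eigenvalue is $\lambda_{\max}$, and the Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_{\mathrm F}$. The coordinate vectors are $e_p$. We write $\chi^2_{m,\alpha}$ for the $\alpha$-quantile of the $\chi^2_m$ law. For $m\ge n$, the $T^2_{n,m}$ distribution is the law of $mU/V$ for independent $U\sim\chi^2_n$ and $V\sim\chi^2_{m-n+1}$. This is its usual scaled $F$ form; Remark 1 treats the matrix form. Its $\alpha$-quantile is $T^2_{n,m}(\alpha)$.

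## II. PROBLEM STATEMENT

### A. Planning among uncertain obstacles

We recall the setting of [3]. From a given $x_0\in\mathbb R^{n_x}$, the inputs $\mathbf u=(u_0,\dots,u_{N-1})\in\mathcal U^N$ generate states through $x_{t+1}=A_tx_t+B_tu_t$, at cost $J(x_0,\mathbf u)$. Put $n=n_x+1$ and $\tilde x_t=[x_t^\top\ 1]^\top$.

There are $N_o$ obstacles, and obstacle $j$ has $F_j$ faces. At time $t\in\{1,\dots,N\}$, its face $i$ has a random coefficient vector $d^t_{ij}\in\mathbb R^n$. The obstacle is avoided if $(d^t_{ij})^\top\tilde x_t>0$ for some $i$. The number of triples $(t,j,i)$ is
$$K=N\sum_{j=1}^{N_o}F_j .$$

**Assumption 1.** For each triple, $d^t_{ij}\sim\mathcal N(\mu^t_{ij},\Sigma^t_{ij})$ with $\Sigma^t_{ij}$ positive definite.

### B. The cone program with exact moments

Let $\mathcal D$ be the set of pairs $(\mathbf u,z)$ with $\mathbf u\in\mathcal U^N$, $z^t_{ij}\in\{0,1\}$, and $\sum_i z^t_{ij}<F_j$ for all $t,j$. Let $M$ be the Big-M constant. Given risks $\epsilon^t_{ij}\in(0,\tfrac12)$, put $\kappa^t_{ij}=\Psi^{-1}(1-\epsilon^t_{ij})>0$. The program with exact moments is
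$$
\begin{aligned}
\min_{(\mathbf u,z)\in\mathcal D}\quad & J(x_0,\mathbf u)\\
\text{s.t.}\quad & \kappa^t_{ij}\big\|(\Sigma^t_{ij})^{1/2}\tilde x_t\big\|\le(\mu^t_{ij})^\top\tilde x_t+Mz^t_{ij}\quad\text{for all }t,j,i.
\end{aligned}\tag{1}
$$

## III. MOMENTS ROBUST GUARANTEE

We drop the indices $t,j,i$ whenever a single face is under discussion.

### A. Scalar confidence bounds

**Assumption 2.** For each triple, $N_s\ge n+1$ i.i.d. samples $d_1,\dots,d_{N_s}$ of $d$ are available. Samples belonging to different triples may be dependent.

The condition on $N_s$ is implied by the assumption in [3] that the sample covariance is positive definite. Put $m=N_s-1$ and
$$\hat\mu=\frac1{N_s}\sum_{\ell=1}^{N_s} d_\ell,\qquad \hat\Sigma=\frac1m\sum_{\ell=1}^{N_s}(d_\ell-\hat\mu)(d_\ell-\hat\mu)^\top .$$
Fix $\beta\in(0,1)$. Since $\lambda_{\max}(\hat\Sigma)=1/\lambda_{\min}(\hat\Sigma^{-1})$, the constants of [3] can be written as
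$$r_1=\Big(T^2_{n,m}(1-\beta)\,\lambda_{\max}(\hat\Sigma)/N_s\Big)^{1/2},\tag{2}$$
$$r_2=\Big(\sum_{p}r_{2,p}^2+\sum_{p\ne q}\big(s_ps_q+|\hat\Sigma_{pq}|\big)^2\Big)^{1/2},\tag{3}$$
where $p,q$ range over $1,\dots,n$ and
$$r_{2,p}=\hat\Sigma_{pp}\max\Big\{\Big|1-\frac{m}{\chi^2_{m,1-\beta/(2n)}}\Big|,\ \Big|1-\frac{m}{\chi^2_{m,\beta/(2n)}}\Big|\Big\},\qquad s_p=\big(\hat\Sigma_{pp}+r_{2,p}\big)^{1/2}.$$

**Lemma 1.** Under Assumptions 1 and 2, for each face, with probability at least $1-\tfrac32\beta$,
$$\|\hat\mu-\mu\|\le r_1\qquad\text{and}\qquad \Sigma_{pp}\le s_p^2\quad(p=1,\dots,n).\tag{4}$$

*Proof.* Take an orthogonal $N_s\times N_s$ matrix $H$, with rows numbered $0,\dots,m$, whose row $0$ has all entries $N_s^{-1/2}$. The vectors $y_k=\sum_\ell H_{k\ell}(d_\ell-\mu)$ are again i.i.d. $\mathcal N(0,\Sigma)$, and $\sum_{k=0}^m y_ky_k^\top=\sum_\ell(d_\ell-\mu)(d_\ell-\mu)^\top$. Hence
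$$\sqrt{N_s}\,(\hat\mu-\mu)=y_0,\qquad m\hat\Sigma=\sum_{k=1}^m y_ky_k^\top.\tag{5}$$

Let $v$ be a unit eigenvector of $\Sigma$ for $\lambda=\lambda_{\max}(\Sigma)$. Then $g=\Sigma^{-1/2}y_0$ and $h_k=v^\top y_k/\sqrt\lambda$, for $k=1,\dots,m$, are independent and standard Gaussian. We have $\|y_0\|^2\le\lambda\|g\|^2$ and $m\lambda_{\max}(\hat\Sigma)\ge m\,v^\top\hat\Sigma v=\lambda\sum_{k=1}^m h_k^2$. Therefore
$$\frac{N_s\|\hat\mu-\mu\|^2}{\lambda_{\max}(\hat\Sigma)}\le\frac{m\|g\|^2}{h_1^2+\dots+h_m^2}\le\frac{m\|g\|^2}{h_1^2+\dots+h_{m-n+1}^2}.\tag{6}$$
The last ratio has law $T^2_{n,m}$ by definition. By (2), the event $\|\hat\mu-\mu\|>r_1$ thus has probability at most $\beta$.

Since $1+|1-a|\ge a$ for all $a$, we have $s_p^2\ge m\hat\Sigma_{pp}/\chi^2_{m,\beta/(2n)}$. So $\Sigma_{pp}>s_p^2$ forces $m\hat\Sigma_{pp}/\Sigma_{pp}<\chi^2_{m,\beta/(2n)}$. The latter event has probability $\beta/(2n)$, because $m\hat\Sigma_{pp}/\Sigma_{pp}\sim\chi^2_m$ by (5). The $n+1$ failure probabilities sum to at most $\tfrac32\beta$. ∎

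### B. Feasibility of the robustified program

The sample-based program of [3] is
$$
\begin{aligned}
\min_{(\mathbf u,z)\in\mathcal D}\quad & J(x_0,\mathbf u)\\
\text{s.t.}\quad & \kappa^t_{ij}\big\|(\hat\Sigma^t_{ij}+r^t_{2,ij}I_n)^{1/2}\tilde x_t\big\|+r^t_{1,ij}\|\tilde x_t\|\le(\hat\mu^t_{ij})^\top\tilde x_t+Mz^t_{ij}\quad\text{for all }t,j,i.
\end{aligned}\tag{7}
$$

**Theorem 1.** Under Assumptions 1 and 2, with probability at least $1-\tfrac32\beta K$ over the samples, every feasible point of (7) is feasible for (1). In particular, with probability at least $1-2\beta N\sum_{j}F_j$, any solution of (7) is feasible for (1), which is [3, Theorem 1].

*Proof.* By Lemma 1 and Boole's inequality, (4) holds for all $K$ triples with probability at least $1-\tfrac32\beta K$. Fix such an outcome, a triple, and any $\xi\in\mathbb R^n$. Choose $w_p=\pm s_p$ so that $w_p\xi_p=s_p|\xi_p|$. Since $\|\Sigma^{1/2}e_p\|=\sqrt{\Sigma_{pp}}\le s_p$, the triangle inequality gives
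$$\|\Sigma^{1/2}\xi\|\le\sum_p s_p|\xi_p|=w^\top\xi.\tag{8}$$
The matrix $ww^\top-\hat\Sigma$ has diagonal entries $r_{2,p}$, and its other entries are at most $s_ps_q+|\hat\Sigma_{pq}|$ in absolute value. Thus $\|ww^\top-\hat\Sigma\|_{\mathrm F}\le r_2$ by the definition (3), and so
$$(w^\top\xi)^2\le\xi^\top(\hat\Sigma+r_2I_n)\,\xi.\tag{9}$$
Combining (8), (9) and $(\hat\mu-\mu)^\top\xi\le r_1\|\xi\|$, and using $\kappa>0$, we obtain
$$\kappa\|\Sigma^{1/2}\xi\|-\mu^\top\xi\ \le\ \kappa\big\|(\hat\Sigma+r_2I_n)^{1/2}\xi\big\|+r_1\|\xi\|-\hat\mu^\top\xi .$$
At a feasible point of (7), with $\xi=\tilde x_t$, the right side is at most $Mz$. This gives the corresponding constraint of (1). ∎

The event (4) does not involve the trajectory, so the optimizer may depend on the samples in any way. The factor $\tfrac32$ replaces $2$ because overestimating a variance is harmless. The proof is now complete, and the following remarks cover two variants of the definitions.

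**Remark 1.** One may instead define $T^2_{n,m}$ as the law of $m\,g^\top W^{-1}g$, where $W=\sum_{k=1}^m g_kg_k^\top$ and $g,g_1,\dots,g_m$ are i.i.d. $\mathcal N(0,I_n)$. The equivalence of the two definitions is Hotelling's theorem, but we need it under neither. With $a=g/\|g\|$, Cauchy–Schwarz gives $(a^\top W^{-1}a)(a^\top Wa)\ge1$, so
$$m\,g^\top W^{-1}g\ \ge\ \frac{m\|g\|^2}{\sum_{k=1}^m(a^\top g_k)^2}.$$
Given $g$, the $a^\top g_k$ are i.i.d. standard Gaussian. The right side therefore has the law of the middle term of (6), and that term again exceeds $T^2_{n,m}(1-\beta)$ with probability at most $\beta$.

**Remark 2.** For the diagonal setting of [3, Corollary 1], suppose that $\Sigma$ is diagonal and $\hat\Sigma$ is replaced by its diagonal part. The proof of Lemma 1 applies with $v$ a coordinate vector. Then (4) directly gives $\xi^\top\Sigma\xi\le\xi^\top(\hat\Sigma+r_2I_n)\xi$ for any $r_2\ge\max_p r_{2,p}$. Theorem 1 holds with any such radius, including $(\sum_p r_{2,p}^2)^{1/2}$. (The square root is missing from the printed corollary.)

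The next example shows why a bound for one fixed direction cannot simply be substituted for (8) and (9).

**Example 1.** Let $\Sigma=I_n$ and $c>0$. For every fixed $\xi\ne0$, the inequality $\xi^\top\Sigma\xi\le c\,\xi^\top\hat\Sigma\xi$ fails with the same probability $\alpha\in(0,1)$. Now let $\xi$ be the coordinate vector with the smallest sample variance. The $n$ sample variances are independent, so the inequality fails with probability $1-(1-\alpha)^n$. This exceeds $\alpha$ for $n\ge2$.

## IV. CASE STUDY

We evaluate the guarantee for the driving scenario of [3], without new simulations. It has one obstacle with four faces, horizon $N=10$ and $\beta=10^{-3}$, so $K=40$. For the same program, Theorem 1 gives confidence $0.94$ in place of $0.92$. Both figures presuppose the Gaussian model, which in that scenario is an approximation.

All faces there are computed from the same sampled trajectories of the other car, so their estimates are dependent. The written proof in [3] multiplies probabilities across faces and across coordinates, which would require independence. Boole's inequality repairs those steps, and the proof above uses no such independence.

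## V. CONCLUSIONS

For nondegenerate Gaussian faces, each estimated from more than $n$ i.i.d. samples, the guarantee of [3] follows from $n+1$ one-sided scalar bounds per face, the triangle inequality and Cauchy–Schwarz. The program is unchanged, and the bound on the failure probability falls from $2\beta K$ to $\tfrac32\beta K$. We have not determined whether the factor $\tfrac32$ is optimal.
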